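\documentclass[a4paper,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NE}{\mathit{NE}}
\newcommand{\LE}{\mathit{LE}}

\title{A short proof of Kaijser's exclusion theorem for the
transportation problem in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a transportation problem is solved by the primal-dual algorithm, one
must repeatedly find the arcs on which the dual constraint is tight. Kaijser
showed that, for points in the plane, inspecting one arc can exclude a whole
``hyperbolic set'' from this search. From this he derived stopping criteria
for the Euclidean distance.

We prove his theorem in a few lines, by observing that the three sets in it
arise from comparing three ordered functions with one fixed function. We also
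obtain his Euclidean criteria from a single factorization, in a slightly
stronger form and with linear conditions in place of his square-root
conditions.

\vspace{.5cm}
{\bf Mathematics Subject Classification (2020)}: Primary 90C08;
Secondary 90C46.
\end{abstract}

\section{Introduction.}

In the transportation problem, goods stored at finitely many sources are to be
delivered to finitely many sinks at the least total cost. We consider the case
in which sources and sinks lie in the plane and the cost per unit is a
distance-function. The primal-dual algorithm, which goes back to Kuhn
\cite{Kuh55}, keeps a feasible dual solution and sends goods only along
\emph{admissible} arcs, those whose dual constraint holds with equality. These
arcs must be found again whenever the dual solution changes, and one would
like to do so without testing every source against every sink.

Vaidya \cite{Vai89}, and later Atkinson and Vaidya \cite{AV95}, used geometric
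data structures to speed up algorithms of this kind. In 1998 Kaijser
\cite{Kai98}, working with digital images, used \emph{stopping criteria}
instead: one scans the sinks outwards from a source and stops when a test
shows that no admissible arc lies further out. In 2009 he proved such criteria
for the Euclidean distance and for its square \cite{Kai09}. The result he
singles out as the main one is part (b) of Theorem 4 of that paper. We call
that theorem, with all its three parts, the \emph{exclusion theorem}.

The proof in \cite{Kai09} consists of two indirect arguments, one of which
combines the relations on the four arcs between two sources and two sinks.
The closest later work known to us is Schmitzer's shielding method
\cite{Sch16}. His Proposition 3.2 likewise adds up dual relations along an
alternating path, although with the aim of certifying feasibility. We know of
no other proof of the exclusion theorem itself.

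This paper has two purposes. The first is to give a simpler proof of the
exclusion theorem. The inspected sink, which enters the definition of the
excluded set through two parameters, cancels from it. Once this is seen, parts
(a) and (b) are a single dual constraint and part (c) is a single triangle
inequality. The second purpose is to simplify the passage to the stopping
criteria, where most of the computations in \cite{Kai09} occur. For the
Euclidean distance that passage uses the Cartesian equation of a hyperbola,
its asymptotes, and a case study of angles. We replace these by one difference
of two squares.

The tools are classical. The functions $f_p$ below are those that define the
$c$-transform \cite[Chapter 5]{Vil09}. Reading dual variables as the weights
of a Voronoi diagram is also well established; see \cite{Vai89}, \cite{AHA98}
and \cite{GKPR}. Our Lemma \ref{focal} is the focal equation of a conic,
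written as an inequality. What we contribute is the use of these tools to
shorten the proofs and weaken the hypotheses in \cite{Kai09}. No result from
the literature is needed in our proofs.

The paper is arranged as follows. Sections 2 and 3 fix the notation, and
Section 4 treats the squared Euclidean distance. Section 5, which does not
depend on Section 4, contains the exclusion theorem and its proof. Section 6
contains the lemma on hyperbolas and Section 7 the Euclidean criteria. In
Section 8 we supply a missing hypothesis, and a proof, for the criterion that
\cite{Kai09} states without proof. Section 9 is a summary.

\section{Notation and terminology.}

Let $K_1$, the sources, and $K_2$, the sinks, be finite subsets of $\R^2$.
Their elements are called \emph{pixels}. Each $p\in K_1$ has a mass $P(p)>0$
and each $q\in K_2$ a mass $Q(q)>0$, and the two total masses are equal. A
pair $\{p,q\}$ with $p\in K_1$ and $q\in K_2$ is an \emph{arc}. Sending one
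unit along it costs $\delta(p,q)$.

The \emph{distance-function} $\delta:\R^2\times\R^2\to\R$ is arbitrary unless
we say otherwise. In \cite{Kai09} it is tacitly symmetric; with the order of
arguments used below, symmetry is not needed.

We write $|z|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the
inner product. For $w=(u,v)$ we put
\[
\NE[w]=\{(x,y):x\ge u,\ y\ge v\},\qquad \LE[w]=\{(x,v):x\ge u\}.
\]
The points of $\NE[w]$ are said to be \emph{northeast} (NE) of $w$.

\section{The dual variables.}

The dual problem is to maximize $\sum\alpha(p)P(p)+\sum\beta(q)Q(q)$ over all
\emph{feasible} $\alpha,\beta$, meaning that
$\alpha(p)+\beta(q)\le\delta(p,q)$ on every arc. An arc is \emph{admissible}
if equality holds on it. For $p\in K_1$ define
\[
f_p(z)=\delta(p,z)-\alpha(p),\qquad z\in\R^2 .
\]
Feasibility then reads
\begin{equation}\label{feas}
\beta(q)\le f_p(q),\qquad p\in K_1,\ q\in K_2,
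\end{equation}
with equality exactly on the admissible arcs.

From now on we fix feasible dual variables and a source $p_0$ whose admissible
arcs are sought. We abbreviate $f_{p_0}$ and $f_{p_1}$ to $f_0$ and $f_1$. The
\emph{slack} of a sink $q$ is
\[
\sigma(q)=f_0(q)-\beta(q)\ge0,
\]
and it vanishes exactly when $\{p_0,q\}$ is admissible.

\section{Stopping criteria for the square of the Euclidean distance.}

We begin with the case in which the differences $f_0-f_p$ are affine.

\begin{thm}\label{square}
Let $\delta(p,z)=|p-z|^2$.
\newline
(a): Let $q_1,q_2,q_3\in K_2$ be distinct and lie on a line in this order, and
suppose that $q_2$ belongs to an admissible arc. If
$\sigma(q_1)\le\sigma(q_2)$, then $\sigma(q_2)\le\sigma(q_3)$.
\newline
(b): Let $\{p_1,q_1\}$ be an admissible arc with $p_1$ NE of $p_0$. Then
$\sigma(q)\ge\sigma(q_1)$ for every $q\in\NE[q_1]\cap K_2$.
\end{thm}
{\bf Proof.} For $p\in K_1$ the function $\ell_p=f_0-f_p$ is affine, with
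gradient $2(p-p_0)$. By (\ref{feas}) we have $\ell_p(q)\le\sigma(q)$, with
equality if $\{p,q\}$ is admissible.

For (a), choose $p$ with $\{p,q_2\}$ admissible. Then
$\ell_p(q_1)\le\sigma(q_1)\le\sigma(q_2)=\ell_p(q_2)$. So $\ell_p$ is
non-decreasing along the line, and
$\sigma(q_3)\ge\ell_p(q_3)\ge\ell_p(q_2)=\sigma(q_2)$.

In (b) the gradient of $\ell_{p_1}$ has non-negative coordinates, so
$\sigma(q)\ge\ell_{p_1}(q)\ge\ell_{p_1}(q_1)=\sigma(q_1)$. QED.

\medskip\noindent
{\bf Remark.} For a horizontal line and $\sigma(q_2)>0$, part (a) gives
Theorem 2 and Corollary 1 of \cite{Kai09}. Part (b) gives Theorem 3 there.
The argument is the familiar convexity of dual potentials for the quadratic
cost; compare \cite[Chapter 5]{Vil09}.

\section{Hyperbolic sets and the exclusion theorem.}

We recall three definitions from \cite{Kai09}. For $s\ge0$, the \emph{level
set} and the \emph{exclusion set} of $p_0$ are
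\[
L[p_0,K_2,s]=\{q\in K_2:\sigma(q)>s\},\qquad E[p_0,K_2]=L[p_0,K_2,0].
\]
For $u,v\in\R^2$ and $t\in\R$, the \emph{hyperbolic set} is
\[
H[u,v,t]=\{z\in\R^2:\delta(v,z)-\delta(u,z)<t\}.
\]
The following is Theorem 4 of \cite{Kai09}.

\begin{thm}\label{main}
Let $\delta$ be arbitrary, let $\{p_1,q_1\}$ be an admissible arc, let
$s\ge0$, and put
\[
r=\sigma(q_1),\qquad \Delta=\delta(p_0,q_1)-\delta(p_1,q_1).
\]
Then
\newline
(a): $H[p_0,p_1,r-\Delta-s]\cap K_2\subset L[p_0,K_2,s]$;
\newline
(b): $H[p_0,p_1,r-\Delta]\cap K_2\subset E[p_0,K_2]$;
\newline
(c): if $\delta$ is a metric, then
$H[p_0,q_1,r-\delta(p_0,q_1)-s]\subset H[p_0,p_1,r-\Delta-s]$.
\end{thm}
{\bf Proof.} Put $g(z)=f_1(q_1)+\delta(q_1,z)$. Admissibility gives
$r=f_0(q_1)-f_1(q_1)$, so that $r-\Delta=\alpha(p_1)-\alpha(p_0)$ and
$r-\delta(p_0,q_1)=-f_1(q_1)-\alpha(p_0)$. The definitions therefore read
\begin{align*}
L[p_0,K_2,s]&=\{\beta<f_0-s\},\\
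H[p_0,p_1,r-\Delta-s]&=\{f_1<f_0-s\},\\
H[p_0,q_1,r-\delta(p_0,q_1)-s]&=\{g<f_0-s\}.
\end{align*}
Feasibility says that $\beta\le f_1$ on $K_2$, which gives (a) and, for $s=0$,
(b). The triangle inequality says that $f_1\le g$, which gives (c). QED.

\medskip\noindent
{\bf Remark 1.} In \cite{Kai09} it is also assumed that $r>0$ and that every
pixel belongs to an admissible arc. Neither assumption was used.

\medskip\noindent
{\bf Remark 2.} The hyperbolic set in (b) is $\{f_1<f_0\}$ and does not depend
on $q_1$. It is the open cell of $p_1$ in the additively weighted Voronoi
diagram of the two sites $p_0$ and $p_1$.

\medskip
The same two inequalities give the criteria in which $q_1$ lies between the
source and the sink to be excluded.

\begin{corr}
Let $\delta$ be a metric and let $q_1\in K_2$ belong to an admissible arc. If
$q\in K_2$ and $\delta(p_0,q)=\delta(p_0,q_1)+\delta(q_1,q)$, then
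$\sigma(q)\ge\sigma(q_1)$.
\end{corr}
{\bf Proof.} From $\beta\le f_1\le g$ we get
$\sigma(q)\ge f_0(q)-g(q)=\sigma(q_1)$. QED.

\medskip\noindent
{\bf Remark.} For the $L^1$-metric the hypothesis on $q$ holds if $q_1$ is NE
of $p_0$ and $q$ is NE of $q_1$. For the Euclidean metric it holds if
$q_1\in\LE[p_0]$ and $q\in\LE[q_1]$. These cases give Theorem 1 and
Proposition 4 of \cite{Kai09}.

\section{A lemma on hyperbolas.}

To apply Theorem \ref{main} to the Euclidean distance, we must recognize rays
and quadrants inside a hyperbolic set. This is easy once one of the two square
roots in its definition has been removed.

\begin{lem}\label{focal}
Let $d\in\R^2$ and $b<|d|$, and put $\varphi(z)=\langle d,z\rangle-b|z|$. Then
\[
|z|-|z-d|>b\quad\Longleftrightarrow\quad 2\varphi(z)>|d|^2-b^2 .
\]
\end{lem}
{\bf Proof.} We have
\[
\bigl(|z|-b-|z-d|\bigr)\bigl(|z|-b+|z-d|\bigr)=2\varphi(z)-(|d|^2-b^2),
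\]
and the second factor on the left is at least $|d|-b>0$. QED.

\medskip\noindent
{\bf Remark.} The number $b$ may have either sign. The condition obtained is
linear in $(z,|z|)$, a fact which also underlies Aurenhammer's reduction of
Voronoi diagrams of spheres to power diagrams \cite{Aur87}.

\section{Excluding rays and quadrants for the Euclidean distance.}

In this section and the next, $\delta(p,z)=|p-z|$ and the origin is placed at
$p_0$. Let $\{p_1,q_1\}$ be an admissible arc with $p_1$ NE of $p_0$, and write
\[
p_1=d=(d_1,d_2),\qquad q_1=(x_1,y_1).
\]
Thus $d_1,d_2\ge0$. With $r$, $\Delta$ and $s$ as in Theorem \ref{main}, put
\[
b=\Delta-r+s,\qquad H=H[p_0,p_1,-b]=\{z:|z|-|z-d|>b\}.
\]
We call a set $A\subset\R^2$ \emph{excluded} if
$A\cap K_2\subset L[p_0,K_2,s]$. By Theorem \ref{main}(a), every subset of $H$
is excluded.

\begin{thm}\label{euclid}
Let $0\le s<r$ and $b\le d_1$. In (a) and (b) suppose also that $b\ge0$ or
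that $q_1$ is NE of $p_0$.
\newline
(a): The ray $\LE[q_1]$ is excluded.
\newline
(b): If $b\le d_2$, then the quadrant $\NE[q_1]$ is excluded.
\newline
(c): If $b<d_2$, then the quadrant $\NE[(0,y)]$ is excluded for every $y\ge0$
larger than
\begin{equation}\label{ystar}
y^*=\frac{|d|^2-b^2}{2(d_2-b)}=\frac{d_2+b}{2}+\frac{d_1^2}{2(d_2-b)} .
\end{equation}
\end{thm}
{\bf Proof.} Since $s<r$, we have $b<\Delta=|q_1|-|q_1-d|\le|d|$. Hence
$q_1\in H$, and Lemma \ref{focal} gives $H=\{2\varphi>|d|^2-b^2\}$.

Suppose that $b\le d_k$, and let $z'$ arise from $z$ by adding $t\ge0$ to the
$k$th coordinate. Then
\[
\varphi(z')-\varphi(z)=d_kt-b\,(|z'|-|z|).
\]
If $b\ge0$, this is non-negative because $|z'|-|z|\le t$. If $b<0$, it is
non-negative when the $k$th coordinate of $z$ is, because then $|z'|\ge|z|$.
In both cases $z\in H$ implies $z'\in H$.

Moving east from $q_1$ proves (a), and moving east and then north proves (b).
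In (c), each point $(0,v)$ with $v\ge y$ lies in $H$, since
$\varphi(0,v)=(d_2-b)v$ and $v>y^*$. Moving east from these points proves (c).
QED.

\medskip\noindent
{\bf Remark.} We check that Theorem \ref{euclid} contains Theorems 5 and 6 of
\cite{Kai09}, both of which assume $0\le s<r$. Their conditions are stated in
terms of $a=|d|/2$. For $0<b<|d|$ and $d_1>0$, squaring and adding $1$ shows
that
\begin{equation}\label{linear}
\sqrt{\frac{4a^2-b^2}{b^2}}\ge\frac{d_2}{d_1}
\quad\Longleftrightarrow\quad
\frac{|d|^2}{b^2}\ge\frac{|d|^2}{d_1^2}
\quad\Longleftrightarrow\quad b\le d_1,
\end{equation}
and the same holds with $d_1$ and $d_2$ interchanged. The assertions in
\cite{Kai09} thus take the following form.
\begin{itemize}
\item Theorem 5 excludes $\LE[q_1]$ when $0<b\le d_1$. This follows from (a).
\item Theorem 6(b) and the first half of 6(c) exclude $\NE[q_1]$ when
$0<b\le d_2\le d_1$ and when $0<b\le d_1<d_2$, respectively. Both follow from
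(b).
\item Theorem 6(a) excludes $\NE[(0,y)]$ when $b\le0<d_2$ and
$y>y_2=d_2/2+d_1^2/(2d_2)$. This follows from (c), since by (\ref{ystar}) the
number $y^*$ increases with $b$ and equals $y_2$ at $b=0$.
\item The second half of Theorem 6(c) excludes $\NE[(0,y)]$ when
$0<b\le d_1<d_2$ and $y\ge y_3=d_2+2d_1^2d_2/(d_2^2-d_1^2)$. This also follows
from (c), since (\ref{ystar}) and $2d_2>d_1+d_2$ give
$y^*<d_2+d_1^2/(d_2-d_1)<y_3$.
\end{itemize}

\section{Computing the amount by which the dual variables change.}

The primal-dual algorithm changes the dual variables by the least slack on the
arcs between a given set of sources and a given set of sinks. While this
minimum is being computed, one may take for $s$ the least slack found so far
and skip every excluded set.

Theorem 7 of \cite{Kai09}, whose proof is omitted there, concerns this choice
of $s$. In view of (\ref{linear}), it asserts that $\NE[q_1]$ is excluded in
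each of the cases
\[
\mbox{(i)}\ \ 0<b\le\min(d_1,d_2),\qquad\qquad
\mbox{(ii)}\ \ b\le0\ \mbox{ and }\ y_1\ge d_2/2 .
\]
It does not assume that $s<r$. This inequality is however necessary, because
$q_1\in\NE[q_1]$, and it does not follow from the other hypotheses. For an
example, let
\[
K_1=\{(0,0),(1,1)\},\qquad K_2=\{(0,0),(2,0),(0,2)\},
\]
let $\alpha=0$, and let $\beta(q)$ be the distance from $q$ to $K_1$. These
variables are feasible, and every pixel belongs to an admissible arc. From
$p_0=(0,0)$ examine first $(2,0)$ and then $q_1=(0,2)$. Then $d=(1,1)$ and
$s=r=b=2-\sqrt2$. So (i) holds, but $q_1\notin L[p_0,K_2,s]$.

With the hypothesis $s<r$ added, the assertion is true. Theorem
\ref{euclid}(b) covers case (i), and it covers case (ii) when $q_1$ is NE of
$p_0$. For a general position of $q_1$ one more step is needed.

\begin{prop}
If $0\le s<r$, $b\le0$ and $y_1\ge d_2/2$, then $\NE[q_1]$ is excluded.
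\end{prop}
{\bf Proof.} As before, $q_1\in H=\{2\varphi>|d|^2-b^2\}$. Let $z=(x,y)$ be NE
of $q_1$, let $u$ be the point of $[x_1,x]$ nearest to $0$, and put
$w=(u,y_1)$. Then $z$ is NE of $w$ and $|z|\ge|w|$, so
$\varphi(z)\ge\varphi(w)$. It therefore suffices to show that $w\in H$.

This is clear if $u=x_1$. Otherwise $x_1<u\le0$. For $t<0$ the continuous
function $h(t)=|(t,y_1)|-|(t,y_1)-d|$ has the derivative
\[
h'(t)=\Bigl(1+\frac{(y_1-d_2)^2}{(d_1-t)^2}\Bigr)^{-1/2}
-\Bigl(1+\frac{y_1^2}{t^2}\Bigr)^{-1/2},
\]
which is non-negative because $|y_1-d_2|\le y_1$ and $d_1-t\ge|t|$. Hence
$h(u)\ge h(x_1)>b$, that is, $w\in H$. QED.

\section{Summary.}

The exclusion theorem of \cite{Kai09} amounts to the two inequalities
$\beta\le f_1\le g$. The stopping criteria for the squared Euclidean distance
hold because $f_0-f_p$ is affine. Those for the Euclidean distance come from
the monotonicity of $\langle d,z\rangle-b|z|$ in the coordinate directions,
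and their conditions reduce to comparing $b$ with $d_1$ and $d_2$. We make no
claim about the running time of approximately $O(N^2)$ which is conjectured in
\cite{Kai09}.

\end{document}
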